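\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Parallel Time of Asynchronous Policy Learning for Nonlinear Regulators with Known Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How far can parallel workers shorten the learning of a controller, and does asynchrony help when no worker is slow? We answer both questions for discrete-time regulators whose $n$-dimensional state is an unknown linear function of $d$ known bounded features plus Gaussian noise. The horizon is $H$, the costs are known and bounded, and the input set is finite but of any size. Time is counted in plant steps, and computation is free. Suppose that the number of workers is a large enough polynomial, and that the signal-to-noise ratio is at least $H^4$ and polynomially related to that number. Then the minimax time to find a near-optimal policy is $\Theta(H\min\{n,d,H\}+\Delta\min\{d,H\})$, where $\Delta\le H$ is the communication latency. Workers that start their rollouts together, or receive information only between rollouts, need $\Theta(H\min\{d,H\})$, even if $n=1$. Our method uses a number of workers polynomial in $n$, although a grid on the state space has exponentially many points.
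\end{abstract}

\begin{IEEEkeywords}
Nonlinear system, reinforcement learning, asynchronous parallel methods, exploration, lower bounds
\end{IEEEkeywords}

\section{Introduction}

Reinforcement learning (RL) for control usually runs many copies of the plant at once. In the A3C algorithm \cite{mnih}, each copy belongs to a worker that never waits for the others and refreshes its policy in the middle of a rollout. To explain the success of this design, Sha, Zhao and You \cite{sha} studied an asynchronous zero-order policy gradient method (AZOPG) for the linear quadratic regulator (LQR). They obtained linear speedup as long as the number of workers is at most proportional to the batch size. Related guarantees are available for actor-critic methods \cite{shen}, heterogeneous LQR \cite{toso} and general policy gradients \cite{tyurin}.

However, such results leave two questions open. The first is how much learning time remains when workers are plentiful and any algorithm may be used. The second is whether asynchrony has any value beyond the tolerance of slow workers. In stochastic optimization, synchronous methods are often nearly optimal \cite{begunov}. The LQR is too easy to settle these questions, since one large batch of randomly excited rollouts identifies a linear plant \cite{dean}. Learning becomes sequential when the plant is nonlinear, because one must learn to reach a region before one can collect data there. We therefore study the nonlinear regulator of \cite{kakade,mania}, in which $d$ known features take the place of the state and input in the linear dynamics.

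Let $n$ be the state dimension, $H$ the horizon, $\Delta\le H$ the latency and $D=\min\{d,H\}$. We assume Gaussian noise, bounded features, known bounded costs and finitely many inputs, and we do not charge for computation. For a large enough polynomial number of workers and a signal-to-noise ratio of at least $H^4$, we show that the minimax learning time is of order
\[
H\min\{n,D\}+\Delta D .
\]
It is of order $HD$ if the workers start their rollouts together, or if they receive a policy only before each rollout, as in the AZOPG. The upper and lower bounds agree up to constants when the number of workers and the signal-to-noise ratio are polynomially related, and up to logarithmic factors otherwise. Hence, for $n\le D$ and small latency, learning takes the time of about $n$ rollouts, however many parameters are unknown and however long the horizon is. Asynchrony then gains a factor of order $D/n$ with identical workers.

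Synchronous rounds are well understood for tabular and linear Markov decision processes. With polynomial batches, about $H$ rounds are sufficient and, up to a logarithm, necessary \cite{huang,zhang,barnea}. Our synchronous bounds adapt the layer-by-layer exploration and the combination locks of those works. Staggered rollouts have been found to help in experiments \cite{bharthulwar}.

The closest precursor of our asynchronous method is the graph exploration strategy of Dereniowski et al. \cite{dereniowski}. It releases agents at every step and finishes in time proportional to the radius of the graph. We borrow from it the use of successive waves and the amortization of their losses along a path. That strategy needs deterministic moves and more agents than vertices, which here would mean exponentially many workers. Our waves are far too small to visit the whole state space. We instead let each wave direct its successors towards the rare states whose features it fails to excite. Whenever a wave misses a trajectory, the waves behind it gain a polynomial factor of mass along that trajectory, and an $n$-dimensional state allows only about $n$ such gains per stage. The routing step is a logarithmic program of Eisenberg--Gale type \cite{eisenberg}. Progress in the features is measured by a determinant, as in \cite{abbasi}, and the use of known states follows \cite{kearns}.

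Section \ref{sec:2} defines the regulator and the parallel setting. Section \ref{sec:3} gives the method and the main theorems. The upper bounds are proved in Section \ref{sec:4} and the lower bounds in Section \ref{sec:5}. Section \ref{sec:6} concludes, and the appendix contains the concentration analysis.

\textit{Notations:} $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\sf F}$ is the Frobenius norm, and $\preceq$ is the semidefinite order. We write $\one\{\cdot\}$ for an indicator and $[q]=\{1,\dots,q\}$. The symbols $\bE_g$ and $\bP_g$ refer to $x\sim\cN(g,I)$. Logarithms are natural, and ties are broken by a fixed ordering.

\section{Problem Formulation}\label{sec:2}

\subsection{The nonlinear regulator}

The plant is
\begin{equation}\label{eq:plant}
x_{h+1}=W\phi_h(x_h,u_h)+w_h,\quad h=0,\dots,H-1,
\end{equation}
with state $x_h\in\bR^n$, input $u_h\in\cU$, features $\phi_h(x,u)\in\bR^d$ and an unknown matrix $W\in\bR^{n\times d}$. A policy $\pi$ may be randomized and history dependent. Its cost is
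\[
f(\pi)=\bE\sum_{h=0}^{H-1}c_h(x_h,u_h),
\]
and it is \emph{$\epsilon$-optimal} if $f(\pi)\le\min_{\pi'}f(\pi')+\epsilon$.

\begin{assum}\label{as:1}
\textbf{(Regulator class):} The set $\cU$ is finite. The maps $\phi_h,c_h$ are known and Borel, with $\|\phi_h\|\le1$ and $0\le c_h\le1$. The vectors $x_0,w_0,w_1,\dots$ are independent with law $\cN(0,I)$, and $\|W\|\le S$ for a known $S\ge3$.
\end{assum}

Since the noise is normalized, $S$ is a signal-to-noise ratio. None of our bounds depends on the size of $\cU$, and the features need not be continuous. Saturated linear plants and expansions in bounded basis functions are special cases. No controllability or initial stabilizing policy is required.

\subsection{The asynchronous parallel setting}

There are $M$ workers, each with its own copy of \eqref{eq:plant}. Time is divided into ticks $t=0,1,\dots$, and computation takes no time.

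\begin{assum}\label{as:2}
\textbf{(Speed and latency):} A rollout started at tick $t$ has fresh noise and executes stage $h$ at tick $t+h$. It may be abandoned, but it cannot be paused or copied. The decisions of a worker at tick $t$ depend only on random numbers, on its own observations, and on what other workers observed at ticks up to $t-\Delta-1$, where $\Delta\in\{0,\dots,H\}$.
\end{assum}

Thus $\Delta$ is the round-trip latency through a master. We distinguish two restricted classes. An algorithm is \emph{synchronous} if all rollouts under way at any tick were started at the same tick. It is \emph{rollout-wise} if a worker receives no information from others during a rollout. The latter is the communication pattern of the AZOPG.

Let $T_{\rm asy}$ be the least $T$ with the following property. For every choice of $(\cU,\phi_h,c_h)$ with the given $n,d,H$, some algorithm stops within $T$ ticks and, for every admissible $W$, returns an $\epsilon$-optimal policy with probability at least $3/4$. Define $T_{\rm syn}$ and $T_{\rm rol}$ in the same way for the two restricted classes.

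\section{Asynchronous Wave Exploration and Its Parallel Time}\label{sec:3}

\subsection{The method}

The asynchronous wave exploration (AWE) method uses the parameters
\begin{equation}\label{eq:par}
\begin{gathered}
k=\lfloor M^{1/25}\rfloor,\qquad \sigma=\log S/\log k,\\
\theta=k^{-4},\quad L=k^{5},\quad \xi=k^{-7},\quad N=k^{23},\\
J=\lfloor d(25+2\sigma)\rfloor,\qquad \gamma=\lceil n(2+\sigma)\rceil .
\end{gathered}
\end{equation}
Let $\cG$ be a maximal $\xi$-separated subset of $\{g\in\bR^n:\|g\|\le S\}$ that contains $0$. We call its points \emph{nodes}. For $k\ge3$, comparing volumes shows that their number $G$ satisfies
\begin{equation}\label{eq:G}
G\le(1+2S/\xi)^n\le(Sk^8)^n\le\theta^{-\gamma}.
\end{equation}

\emph{Probes.} The master stores a matrix $V\succ0$, initially $V_0=L(NS^2)^{-1}I$. A state $x$ is \emph{covered} by $V$ at stage $h$ if
\begin{equation}\label{eq:cover}
\max_{u\in\cU}\ \phi_h(x,u)^\T V^{-1}\phi_h(x,u)\le1 .
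\end{equation}
A \emph{probe} at stage $h$ uses a group of $N$ rollouts that follow common feedback laws before stage $h$. Each rollout that arrives at an uncovered state applies the maximizer in \eqref{eq:cover}, and reports its feature vector $\phi$ and its next state. The group then stops. Put
\[
\psi=\frac{\phi\phi^\T}{\phi^\T V^{-1}\phi}
\]
for a reporting rollout, and $\psi=0$ for any other. The master does not wait for the reports. It immediately sets
\begin{equation}\label{eq:V}
V\leftarrow V+L\,\widehat\bE[\psi],
\end{equation}
where $\widehat\bE$ is the expectation predicted by the model described next. A probe is ordered only if the predicted probability of a report exceeds $\theta$. We write $V_j$ for the matrix after $j$ probes.

\emph{The model.} Once the reports $(\phi,x')$ of the first $j\ge0$ probes have arrived, the master sums over them to form
\begin{equation}\label{eq:ridge}
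\Gamma_j=S^{-2}I+\sum\phi\phi^\T,\quad
\widehat W_j=\Big(\sum x'\phi^\T\Big)\Gamma_j^{-1}.
\end{equation}
The states covered by $V_j$ now become \emph{known}. For each state $x$ that is newly known at stage $h$, let $\widehat g_h(x,u)$ be the node nearest to $\widehat W_j\phi_h(x,u)$. This value is never revised, so later models extend earlier ones.

A \emph{model trajectory} starts from $g_0=0$ and draws $x_h\sim\cN(g_h,I)$ for $h=0,\dots,H-1$. If $x_h$ is not known at stage $h$, the trajectory \emph{escapes} and stops. Otherwise the policy chooses $u_h$, and $g_{h+1}=\widehat g_h(x_h,u_h)$. The \emph{model cost} $\widehat f(\pi)$ is the expected cost of this trajectory when an escape at stage $h$ is charged $H-h$. Dynamic programming gives a minimizer of $\widehat f$, which we extend by a fixed input at unknown states.

\emph{Waves.} A wave of $k$ groups starts at every tick. Let $\cC_{t,h}$ be the set of states covered at stage $h$ after the probes of tick $t$, and for $t<0$ the set covered by $V_0$. The known set at tick $t$ is
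\begin{equation}\label{eq:known}
\cK_{t,h}=\cC_{t-\Delta-1,h}.
\end{equation}
Both sets increase with $t$. Consider a rollout that is at stage $h$ at tick $t$ and is not being probed. It is abandoned if $x_h\notin\cK_{t,h}$, and otherwise it draws its input from a routing law $\kappa_{t,h}(\cdot|x_h)$.

The master describes the wave at stage $h$ by a predicted sub-probability vector $\mu_{t,h}$ on $\cG$. Here $\mu_{t,0}$ is the unit mass at $0$, $\mu_{0,h}=0$ for $h\ge1$, and
\begin{multline}\label{eq:mu}
\mu_{t+1,h+1}(g')=\sum_{g}\mu_{t,h}(g)\,\bE_g\Big[\one\{x\in\cK_{t,h}\}\\
\times\sum_u\kappa_{t,h}(u|x)\one\{\widehat g_h(x,u)=g'\}\Big].
\end{multline}

\emph{Routing.} The laws of tick $t$ are computed backwards in $h$ from the weights $v_{t,H}\equiv1/G$. Let $\cR_{t,h}$ be the set of nodes to which the uniform law gives positive mass in \eqref{eq:mu}. No law gives mass to any other node. Choose $\kappa_{t,h}$ to maximize
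\begin{equation}\label{eq:route}
\sum_{g'\in\cR_{t,h}}v_{t,h+1}(g')\log\mu_{t+1,h+1}(g').
\end{equation}
A known state enters \eqref{eq:mu} only through the list $(\widehat g_h(x,u))_{u\in\cU}$, which takes finitely many values. The attainable vectors $\mu_{t+1,h+1}$ therefore form a polytope. Since the weights are positive, a maximizer exists and is positive on $\cR_{t,h}$. Put $\lambda_{t,h}=v_{t,h+1}/\mu_{t+1,h+1}$ on $\cR_{t,h}$ and $\lambda_{t,h}=0$ elsewhere, and define
\begin{multline}\label{eq:v}
v_{t,h}(g)=\frac1G+\mu_{t,h}(g)\,\bE_g\Big[1+\frac{\one\{x\notin\cC_{t,h}\}}{\theta}\\
+\one\{x\in\cK_{t,h}\}\max_u\lambda_{t,h}(\widehat g_h(x,u))\Big].
\end{multline}
The term $1/G$ keeps some mass on every reachable node. The next term asks the following wave to go where the present one is. The third magnifies the part of the present wave that remains uncovered, and the last passes the weights of later stages backwards.

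\begin{algorithm}[t]
\caption{The AWE from the view of the master}
\label{alg}
\begin{algorithmic}[1]
\STATE Set $T=2\big((1+\gamma)H+(\Delta+1)\min\{H,J\}\big)$.
\FOR{$t=0,\dots,T-1$}
\STATE Start a wave of $k$ groups of $N$ rollouts.
\STATE Extend the model with the reports of tick $t-\Delta-1$.
\WHILE{$\sum_g\mu_{t,h}(g)\bP_g\{x\text{ uncovered at stage }h\}>\theta$ for some $h<H$}
\STATE Probe with the first unused group of the wave at stage $h$, and apply \eqref{eq:V}.
\ENDWHILE
\STATE For $h=H-1,\dots,0$, compute $\kappa_{t,h}$, $\mu_{t+1,h+1}$ and $v_{t,h}$ from \eqref{eq:mu}--\eqref{eq:v}.
\ENDFOR
\STATE Return a minimizer of $\widehat f$ in the model of tick $T-1$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} collects these steps. All its instructions for tick $t$ are functions of the reports of ticks up to $t-\Delta-1$, as Assumption \ref{as:2} requires.

\emph{A variant with rounds.} When $n$ is large, a simpler schedule suffices. At the start of a round, the master looks for a policy and a stage $h$ such that the model trajectory arrives at stage $h$ in an uncovered state with probability above $\theta$. It orders the corresponding probe, applies \eqref{eq:V}, and repeats until no such pair remains. All these probes are then run together, with rollouts abandoned at unknown states before their probing stage. The model is extended when the reports arrive. The master returns a minimizer of $\widehat f$ after $H$ rounds, or as soon as a round needs no probe. This variant is both synchronous and rollout-wise.

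\subsection{The parallel time}

Throughout, we write
\[
D=\min\{d,H\},\qquad \rho=\frac{\log S}{\log M},
\]
and $c,C$ denote positive absolute constants.

\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:1} and \ref{as:2} hold, let $\epsilon\in(0,1]$, and suppose that
\begin{equation}\label{eq:k}
k=\lfloor M^{1/25}\rfloor\ge64\,(n+d\log S+H/\epsilon).
\end{equation}
Then each of the two methods uses at most $M$ workers and returns an $\epsilon$-optimal policy with probability at least $1-e^{-k}$. Moreover,
\begin{enumerate}
\item[(a)] the AWE takes at most $C(1+\rho)(nH+\Delta D)$ ticks;
\item[(b)] the variant with rounds takes at most $C(1+\rho)HD$ ticks.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:lower}
Let Assumptions \ref{as:1} and \ref{as:2} hold with $n\ge1$, $d\ge3$, $H\ge8$, $S\ge H^4$, $M\ge2$ and $\epsilon\le1/4$. Then
\begin{align*}
T_{\rm asy}&\ge\frac{c}{1+1/\rho}\,\big(H\min\{n,D\}+\Delta D\big),\\
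\min\{T_{\rm syn},T_{\rm rol}\}&\ge\frac{c}{1+1/\rho}\,HD .
\end{align*}
\end{theorem}

For $T_{\rm asy}$ we use (a) if $n\le D$ and (b) otherwise. This gives the following law.

\begin{corollary}\label{cor}
If the hypotheses of both theorems hold and $\rho$ lies between two positive constants, then
\begin{gather*}
T_{\rm asy}=\Theta\big(H\min\{n,D\}+\Delta D\big),\\
T_{\rm syn}=\Theta(HD),\qquad T_{\rm rol}=\Theta(HD).
\end{gather*}
\end{corollary}

The conditions on $S$ and $M$ hold, for example, with the polynomial values $S=\lceil ndH/\epsilon\rceil^4$ and $M=S^{25}$.

Suppose that $n\le D$ in Corollary \ref{cor}. A latency up to $nH/D$ then costs only a constant factor, and beyond that level the time grows linearly in $\Delta$. Both features of A3C are needed for the gain: neither staggered starts nor updates within a rollout achieve it alone. Finally, unless $n$ is bounded, no polynomial number of workers can learn in the time of a bounded number of rollouts.

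\section{Proof of Theorem \ref{th:upper}}\label{sec:4}

We first reduce the theorem to a bound on the probability of escaping from the final model. We then attach to each tick a nonnegative variable of small mean, and show that the product of these variables is large on every escaping trajectory. Condition \eqref{eq:k} is assumed throughout. It implies $k\ge64$ and $J\le27d\log S<k$.

\subsection{Preliminary Lemmas}

The three lemmas of this subsection apply to both methods.

\begin{lemma}\label{lem:probes}
At most $J$ probes are ordered.
\end{lemma}

\begin{proof}
For the $j$th probe, ${\rm Tr}(V_{j-1}^{-1}\widehat\bE[\psi])$ is the predicted probability of a report, which exceeds $\theta$. Since $\det(I+A)\ge1+{\rm Tr}A$ for $A\succeq0$,
\[
\det V_j\ge(1+L\theta)\det V_{j-1}\ge k\det V_{j-1}.
\]
A reporting rollout has $\phi^\T V_{j-1}^{-1}\phi>1$, so $\psi\preceq\phi\phi^\T\preceq I$. Thus $V_j\preceq V_0+jLI$, and for $j\le k$ we get
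\[
k^j\le(1+jNS^2)^d\le(k^{25}S^2)^d .
\]
This forces $j\le J$. As $J<k$, there is no $(J+1)$th probe.
\end{proof}

In particular, every loop ends and no wave runs out of groups. At most $HkN\le k^{25}\le M$ rollouts are under way at any tick.

We call a model \emph{accurate} if $\|\widehat g_h(x,u)-W\phi_h(x,u)\|\le3\xi$ for all $h$, all $u$ and all $x$ known at stage $h$. The total variation distance between $\cN(g,I)$ and $\cN(g',I)$ is at most $\|g-g'\|/2$. Coupling the transitions one at a time therefore gives the following fact.

\smallskip
\emph{Coupling.} For an accurate model and any policy, the model and plant trajectories can be coupled so that, outside an event of probability $2H\xi$, they agree up to and including the first unknown state, or throughout if there is none. The same holds if the known sets are replaced by subsets.
\smallskip

\begin{lemma}\label{lem:acc}
With probability at least $1-e^{-k}$, all models built by the master are accurate.
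\end{lemma}

The proof is in the appendix.

\begin{lemma}\label{lem:sim}
Suppose that a model is accurate and that every policy escapes from it with probability at most $\alpha$. Then a minimizer $\widehat\pi$ of $\widehat f$ is $(H\alpha+4H^2\xi)$-optimal.
\end{lemma}

\begin{proof}
Where the coupled trajectories agree, the plant incurs at most the cost of the model, and the two costs are equal if there is no escape. Both lie in $[0,H]$. For any policy $\pi$, it follows that
\begin{align*}
f(\widehat\pi)&\le\widehat f(\widehat\pi)+2H^2\xi\le\widehat f(\pi)+2H^2\xi\\
&\le f(\pi)+H\alpha+4H^2\xi.\qedhere
\end{align*}
\end{proof}

\subsection{Bounding the loss of the waves in one tick}

Fix a complete run of Algorithm \ref{alg}, so that the sets $\cC_{t,h},\cK_{t,h}$ and the vectors $\mu_{t,h},v_{t,h}$ are deterministic. Fix also any policy, which may depend on the run. Let $(g_h,x_h,u_h)$ be its trajectory in the final model. In this subsection and the next, probabilities refer to this trajectory alone.

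For $0\le t<T$, define $R_{t,0}=1$ and
\begin{equation}\label{eq:R}
R_{t,h+1}=\frac{R_{t,h}\,\one\{x_h\in\cK_{t,h}\}\,\mu_{t,h}(g_h)}{\mu_{t+1,h+1}(g_{h+1})},
\end{equation}
with $R_{t,h+1}=0$ when the numerator vanishes. In particular, $R_{t,h}=0$ at the stages after an escape. The ratio $R_{t,h}$ is the factor by which the first $h$ waves together lose mass along the trajectory during tick $t$.

If $\mu_{t,h}(g)>0$ and $g'\notin\cR_{t,h}$, then the states in $\cK_{t,h}$ from which some input leads to $g'$ form a $\bP_g$-null set. Hence, almost surely,
\begin{equation}\label{eq:pos}
\mu_{t,h}(g_h)>0,\ x_h\in\cK_{t,h}\ \Longrightarrow\ g_{h+1}\in\cR_{t,h},
\end{equation}
and then $\mu_{t+1,h+1}(g_{h+1})>0$. So \eqref{eq:R} is well defined. Put $b_{t,H}=1/G$ and
\begin{gather*}
b_{t,h}=\frac1G+\mu_{t,h}(g_h)\Big(1+\frac{\one\{x_h\notin\cC_{t,h}\}}{\theta}\Big),\quad h<H,\\
Z_t=\sum_{h=0}^{H}R_{t,h}b_{t,h},
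\end{gather*}
where terms with $R_{t,h}=0$ are omitted.

\begin{lemma}\label{lem:budget}
For every $t<T$, we have $\bE Z_t\le3H+1$.
\end{lemma}

\begin{proof}
We first bound the total weight. Let $\nu$ be the vector that \eqref{eq:mu} produces when the input maximizes $\lambda_{t,h}(\widehat g_h(x,u))$ at each known state. It is attainable, so the first-order optimality condition for \eqref{eq:route} gives
\[
\sum_{g'}\lambda_{t,h}(g')\nu(g')\le\sum_{g'\in\cR_{t,h}}v_{t,h+1}(g').
\]
When the probing loop of tick $t$ ends, we also have $\sum_g\mu_{t,h}(g)\bP_g\{x\notin\cC_{t,h}\}\le\theta$. Summing \eqref{eq:v} over $g$ now yields
\[
\sum_gv_{t,h}(g)\le3+\sum_gv_{t,h+1}(g).
\]
Since $\sum_gv_{t,H}(g)=1$, we obtain $v_{t,0}(0)\le3H+1$.

Next, \eqref{eq:R} and \eqref{eq:pos} show that
\begin{multline*}
R_{t,h+1}v_{t,h+1}(g_{h+1})\\
=R_{t,h}\,\mu_{t,h}(g_h)\one\{x_h\in\cK_{t,h}\}\lambda_{t,h}(\widehat g_h(x_h,u_h)).
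\end{multline*}
Given the trajectory up to $g_h$, the state $x_h$ has law $\cN(g_h,I)$. Whichever input the policy chooses, \eqref{eq:v} therefore implies
\[
\bE\big[R_{t,h}b_{t,h}+R_{t,h+1}v_{t,h+1}(g_{h+1})\big]\le\bE\big[R_{t,h}v_{t,h}(g_h)\big].
\]
Summing over $h<H$ and using $v_{t,H}=b_{t,H}$ gives $\bE Z_t\le v_{t,0}(0)$.
\end{proof}

\subsection{Following an escaping trajectory}

\begin{lemma}\label{lem:path}
Almost surely on the event that the trajectory escapes,
\[
\prod_{t=0}^{T-1}Z_t\ge\theta^{-T/2}.
\]
\end{lemma}

\begin{proof}
We move a pointer $p_t$ along the trajectory, starting from $p_0=0$. With $h=p_t$, tick $t$ is called
\begin{itemize}
\item an \emph{advance} if $x_h\in\cK_{t,h}$, and then $p_{t+1}=h+1$;
\item a \emph{wait} if $x_h\in\cC_{t,h}\setminus\cK_{t,h}$, and then $p_{t+1}=h$;
\item a \emph{miss} if $x_h\notin\cC_{t,h}$, and then $p_{t+1}=h$.
\end{itemize}
The pointer never passes the stage of the escape, so there are at most $H$ advances. By \eqref{eq:known}, there are at most $\Delta+1$ waits at each stage. A wait at tick $t$ also requires a probe at one of the ticks $t-\Delta,\dots,t$. By Lemma \ref{lem:probes}, there are thus at most $(\Delta+1)\min\{H,J\}$ waits. The choice of $T$ leaves at least $T/2+\gamma H$ misses.

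Consider the product of the wave masses up to the pointer,
\[
\Phi_t=\prod_{h=0}^{p_t}\mu_{t,h}(g_h).
\]
We have $\Phi_0=1$ and $\Phi_t\le1$. The known sets increase, so $x_h\in\cK_{t,h}$ for all $h<p_{t+1}$. Induction with \eqref{eq:pos} then gives $\Phi_t>0$ for all $t\le T$. Since $\mu_{t+1,0}(g_0)=1$, the definition \eqref{eq:R} gives
\[
R_{t,p_{t+1}}=\frac1{\Phi_{t+1}}\prod_{h<p_{t+1}}\mu_{t,h}(g_h).
\]
For an advance, this says that $R_{t,p_t+1}=\Phi_t/\Phi_{t+1}$. For a wait or a miss, it says that $R_{t,p_t}\,\mu_{t,p_t}(g_{p_t})=\Phi_t/\Phi_{t+1}$. Keeping only the term $h=p_{t+1}$ of $Z_t$, we find
\[
Z_t\ge\frac{\Phi_t}{\Phi_{t+1}}\times
\begin{cases}
1/G&\text{for an advance},\\
1&\text{for a wait},\\
1/\theta&\text{for a miss}.
\end{cases}
\]
Multiplying over $t$ and using \eqref{eq:G}, we conclude that
\[
\prod_{t<T}Z_t\ge\frac{\Phi_0}{\Phi_T}\,G^{-H}\theta^{-T/2-\gamma H}\ge\theta^{-T/2}.\qedhere
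\]
\end{proof}

The exponentially large factor $G$ is paid at most once per stage, and not once per tick. For this reason it affects only the running time, through $\log G$, and not the number of workers.

\subsection{Proving the result of Theorem \ref{th:upper}}

\emph{The AWE.} By Lemma \ref{lem:path} and the arithmetic-geometric mean inequality, an escape implies $T^{-1}\sum_tZ_t\ge\theta^{-1/2}$. Markov's inequality and Lemma \ref{lem:budget} bound the probability of this event by $(3H+1)\sqrt\theta\le4H/k^2$. The bound holds for every run and every policy. By Lemmas \ref{lem:acc} and \ref{lem:sim}, with probability at least $1-e^{-k}$ the returned policy has optimality gap at most
\[
4H^2k^{-2}+4H^2k^{-7}\le\epsilon .
\]
Since $M\le(k+1)^{25}\le k^{26}$, we have $\sigma\le26\rho$. Hence $\gamma=O((1+\rho)n)$ and $\min\{H,J\}=O((1+\rho)D)$. Together with $D\le H$, this proves (a).

\emph{The variant with rounds.} Let $\cK^{r}_h$ be the known sets at the start of round $r=0,1,\dots$. The stopping rule for the probes of round $r$ ensures that, for every policy and every $h$,
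\begin{equation}\label{eq:round}
\bP\{x_i\in\cK^r_i\text{ for all }i<h,\ x_h\notin\cK^{r+1}_h\}\le\theta .
\end{equation}
This remains true in the final model, which extends that of round $r$.

If round $r$ needs no probe, then $\cK_h^{r+1}=\cK_h^r$, and summing \eqref{eq:round} over $h$ bounds the escape probability by $H\theta$. Otherwise $H$ rounds are completed. An escaping trajectory then has a first stage $h$ with $x_h\notin\cK^{h+1}_h$. For $i<h$ it satisfies $x_i\in\cK_i^{i+1}\subseteq\cK_i^h$. Applying \eqref{eq:round} with $r=h$ and summing again gives $H\theta$. As $H\theta\le4H/k^2$, the returned policy is $\epsilon$-optimal as before. At most $\min\{H,J\}$ rounds contain a probe, and each takes $H+\Delta\le2H$ ticks. This proves (b).\hfill$\blacksquare$

\section{Hard Examples and Proof of Theorem \ref{th:lower}}\label{sec:5}

We use two plants in which a sequence of unknown offsets must be cancelled. In the \emph{online} plant, each offset is guessed when it occurs. In the \emph{committed} plant, all guesses are made at stage $0$ and stored in the state, so that later information is of no use to a rollout.

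\subsection{The two plants}

Put $a=\sqrt S$ and $q=\lfloor S^{1/4}\rfloor\ge8$, and let
\[
m_0=\big\lfloor\min\{(d-1)/2,\ H/4\}\big\rfloor\ge D/8 .
\]
For the online plant, set $m=m_0$, $r=0$ and $\cU=[q]$. For the committed plant, which requires $n\ge2$, set $m=r=\min\{n-1,m_0\}$ and $\cU=[q]^m$. The unknown is a vector of keys $z\in[q]^m$. Lock $j\in[m]$ is located at stage $h_j=H-2-m+j$, so that $h_1\ge H/2$ and $h_m=H-2$.

The first $r+1$ state coordinates are $y\in\bR$ and $s\in\bR^r$, and the others are pure noise. Let $\langle s\rangle\in[q]^r$ be obtained by rounding each entry of $s/a$ to the nearest element of $[q]$. In the committed plant, the conditional mean of $s_{h+1}$ is $au_0$ for $h=0$ and $a\langle s_h\rangle$ for $h\ge1$. The \emph{guess} $\widehat z_j$ is $u_{h_j}$ in the online plant and the $j$th entry of $\langle s_{h_j}\rangle$ in the committed plant.

A state is \emph{alive} if $|y|<a/2$. The conditional mean of $y_{h+1}$ is
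\[
\begin{cases}
a(\widehat z_j-z_j)&\text{if $x_h$ is alive and }h=h_j,\\
0&\text{if $x_h$ is alive and $h$ has no lock},\\
a&\text{if $x_h$ is not alive}.
\end{cases}
\]
The only nonzero cost is $c_{H-1}=\one\{x_{H-1}\text{ is not alive}\}$.

To verify Assumption \ref{as:1}, let $F_h(x,u)\in\bR^{r+1}$ be the conditional mean of $(y_{h+1},s_{h+1})$ with $z$ replaced by $0$. It is known, and its entries lie in $[0,aq]$. Take as features the entries of $F_h/(aq)$ and the $m$ indicators $\one\{h=h_j,\ x\text{ alive}\}$, all divided by $\sqrt{r+2}$. There are $r+1+m\le d$ of them, and we pad with zeros. At most one indicator is nonzero, so $\|\phi_h\|\le1$. The matrix $W$ has $r+1+m$ nonzero entries, each of size at most $aq\sqrt{r+2}$. Hence
\[
\|W\|\le aq(2m+2)\le aqH\le S .
\]

\subsection{The time needed to find the keys}

\begin{lemma}\label{lem:lower}
Let $\beta=3+\log M/\log q$, and consider one of the following cases:
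\begin{enumerate}
\item[(i)] the committed plant, any algorithm, and $\omega=\lfloor H/2\rfloor$;
\item[(ii)] the online plant, a synchronous or rollout-wise algorithm, and $\omega=\lfloor H/2\rfloor$;
\item[(iii)] the online plant, any algorithm, and $\omega=\min\{\Delta+1,\lfloor H/2\rfloor\}$.
\end{enumerate}
Suppose that the algorithm stops within $T$ ticks and, for every $z$, returns a $\frac14$-optimal policy with probability at least $3/4$. Then $T>H/2$ and $T\ge\omega m/(4\beta)$.
\end{lemma}

\begin{proof}
Draw $z$ uniformly. Define an \emph{ideal} plant by conditioning the first $r+1$ entries of $x_0$ and of each $w_h$ to lie in $(-a/2,a/2)$. In the ideal plant, stored guesses never change, and a rollout is alive exactly as long as all its guesses have been right. Each entry violates the condition with probability at most $2e^{-S/8}$. So one real and one ideal rollout can be coupled to differ with probability at most $\eta=4H^2e^{-S/8}<1/8$.

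The policy that guesses $z$ has real cost at most $\eta$. A $\frac14$-optimal policy therefore ends alive in the ideal plant with probability at least $3/4-2\eta>1/2$. For a fixed policy and fixed $z_1,\dots,z_{m-1}$, these probabilities sum to at most one over the values of $z_m$. We obtain:
\begin{itemize}
\item[($*$)] given $z_1,\dots,z_{m-1}$, a policy is $\frac14$-optimal for at most one value of $z_m$.
\end{itemize}
If $T\le h_1$, no observation depends on $z$, and ($*$) bounds the success probability by $1/q\le1/8$. Thus $T>h_1\ge H/2\ge\omega$. The remaining claim follows at once if $T>H^2$. It also follows if $M>S^H$, since then $\beta\ge m$. In all other cases, the whole run can be coupled with a run on the ideal plant, with failure probability at most
\[
4MTHe^{-S/8}\le4H^3S^He^{-S/8}\le1/8 .
\]
Here we used $8\le H\le S^{1/4}$. From now on we consider the ideal run, and we fix all randomness except $z$.

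Call $z_j$ \emph{exposed} once a live rollout has executed stage $h_j$. The exposed keys form an initial segment of $z$. Changing the other keys does not change the run so far, so they remain independent and uniform given that run.

Divide time into windows of $\omega$ ticks. Suppose that $\ell$ keys are exposed when a window begins. If more than $i\ge1$ new keys are exposed in it, some rollout passes locks $\ell+1,\dots,\ell+i$ within the window. Since $h_1\ge\omega$, this is one of the at most $M$ rollouts that started before the window and are still under way.

For such a rollout, the guess at a lock $j>\ell$ within the window is determined by $z_1,\dots,z_{j-1}$. In case (i), it was stored before the window began. For a synchronous algorithm, all these rollouts execute stage $h_j$ at the same tick, so no earlier observation depends on $z_j,\dots,z_m$. For a rollout-wise algorithm, and in case (iii), the worker receives nothing that others observe during the window.

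Each of these rollouts thus passes the $i$ locks with conditional probability at most $q^{-i}$. The expected number of keys exposed in one window is at most
\[
\sum_{i\ge0}\min\{1,Mq^{-i}\}\le\Big\lceil\frac{\log M}{\log q}\Big\rceil+2\le\beta .
\]
There are $\lceil T/\omega\rceil\le2T/\omega$ windows. By Markov's inequality, $z_m$ is exposed with probability at most $2T\beta/(\omega m)$. If it is not exposed, ($*$) bounds the conditional success probability by $1/8$. Adding the coupling error gives
\[
\frac34\le\frac{2T\beta}{\omega m}+\frac18+\frac18,
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Since $q\ge S^{1/8}$, we have $\beta\le8(1+1/\rho)$. Case (ii) and $m_0\ge D/8$ give the bound on $T_{\rm syn}$ and $T_{\rm rol}$. In case (iii) we have $\omega\ge\Delta/3$, so $T_{\rm asy}\ge c\Delta D/(1+1/\rho)$. For $n\ge2$, case (i) has $m\ge\min\{n,D\}/8$, so $T_{\rm asy}\ge cH\min\{n,D\}/(1+1/\rho)$. For $n=1$, the same bound follows from $T>H/2$ in case (iii). Averaging the two bounds on $T_{\rm asy}$ completes the proof.
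\end{proof}

\subsection{Linear speedup on the online plant}

The gap also appears with few workers. Take the online plant with $\Delta=0$ and $M\le m$. Start rollout $j\in[m]$ at tick $(j-1)\lceil H/M\rceil$, so that at most $M$ rollouts overlap. Rollout $j$ passes the first $j-1$ locks with the keys found by the rollouts ahead of it, and reads $z_j$ by rounding $y_{h_j+1}/a$. With probability at least $1-m\eta$, all keys are found within $m\lceil H/M\rceil+H\le3mH/M$ ticks.

By Lemma \ref{lem:lower}, a single worker needs $\Omega(mH)$ ticks, and so do $S^{O(1)}$ synchronous or rollout-wise workers. On this scalar plant, asynchronous workers therefore have linear speedup, while the two restricted classes gain only a constant factor.

\section{Conclusion}\label{sec:6}

We have determined the parallel time of learning a nonlinear regulator with known features, up to constants in the polynomial regime of Corollary \ref{cor}. For small latency, asynchronous workers need the time of $\min\{n,d,H\}$ rollouts, whereas synchronous or rollout-wise workers need that of $\min\{d,H\}$. The state dimension enters because it limits how many decisions a rollout can be forced to make before their consequences are known.

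The result concerns interaction time only. The AWE is model based, its master works on a grid of size exponential in $n$, and the exponent in \eqref{eq:k} has not been optimized. It remains open how few workers suffice, and whether a policy gradient method can attain the same time.

\appendix[Proof of Lemma \ref{lem:acc}]

We use two standard inequalities, valid for $s>0$. If $Y$ is a centered Gaussian vector in $\bR^p$ with covariance at most $I$, then Gaussian concentration \cite[Theorem 5.6]{blm} gives
\begin{equation}\label{eq:gauss}
\bP\{\|Y\|>\sqrt p+s\}\le e^{-s^2/2}.
\end{equation}
If $\overline\Psi$ is the average of $N$ independent copies of a random matrix $\Psi$ with $\|\Psi\|_{\sf F}\le1$, then $\bE\|\overline\Psi-\bE\Psi\|_{\sf F}\le N^{-1/2}$. The bounded differences inequality \cite[Theorem 6.2]{blm} then gives
\begin{equation}\label{eq:mcd}
\bP\{\|\overline\Psi-\bE\Psi\|_{\sf F}>(1+s)/\sqrt N\}\le e^{-s^2/2}.
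\end{equation}

\emph{Independence.} Attach to each group the noise and the random numbers of its $N$ rollouts. These are independent across groups. The master uses nothing but the reports of earlier probes, and each group is probed at most once. Condition on the randomness of the first $j-1$ probed groups. This fixes whether there is a $j$th probe, its group and stage, the matrix $V_{j-1}$, and all feedback laws and known sets that the group meets on its way. The randomness of that group keeps its original law. Its $N$ rollouts are therefore conditionally independent and identically distributed. The noise in the reported transitions is independent of the reported features.

\emph{The good event.} For a rollout of probe $j$, let $\Psi=V_{j-1}^{-1/2}\psi V_{j-1}^{-1/2}$. This is zero or an orthogonal projector of rank one. Let $\overline\Psi_j$ be its average over the group, $P_j$ its conditional mean on the true plant, and $\widehat P_j$ its predicted mean. With sums over the reports of probe $j$ alone, put
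\[
B_j=\sum\phi\phi^\T,\qquad E_j=\sum(x'-W\phi)\phi^\T .
\]
Given the features, $E_j(S^{-2}I+B_j)^{-1/2}$ is a centered Gaussian vector in $\bR^{nd}$ with covariance at most $I$. Apply \eqref{eq:gauss} and \eqref{eq:mcd} with $s=k/4$, and note that $\sqrt{nd}\le k/4$. There are fewer than $k$ probes. Outside an event of probability $2ke^{-k^2/32}\le e^{-k}$, every probe therefore satisfies
\begin{gather}
\|\overline\Psi_j-P_j\|\le(1+k/4)/\sqrt N\le k^{-6}/4,\label{eq:good1}\\
\|E_j(S^{-2}I+B_j)^{-1/2}\|\le k/2.\label{eq:good2}
\end{gather}

\emph{Induction.} Assume \eqref{eq:good1} and \eqref{eq:good2}. Let $j\ge0$, and suppose that the models built from fewer than $j$ probes are accurate. The prediction for a probe $i\le j$ uses only those models. Since $0\preceq\Psi\preceq I$, the coupling of Section \ref{sec:4} gives
\[
\|P_i-\widehat P_i\|\le2H\xi\le k^{-6}/4 .
\]
With \eqref{eq:good1}, this yields $\overline\Psi_i\succeq\widehat P_i-I/(2k^6)$. Multiply on both sides by $V_{i-1}^{1/2}$, and use $\phi\phi^\T\succeq\psi$ and \eqref{eq:V}, to obtain
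\[
\frac LN B_i\succeq V_i-V_{i-1}-\frac1{2k}V_{i-1}.
\]
We sum over $i\le j$ and add $V_0=L(NS^2)^{-1}I$. Since $j<k$ and $V_{i-1}\preceq V_j$,
\begin{equation}\label{eq:dom}
\frac LN\,\Gamma_j\succeq\frac12V_j .
\end{equation}
On the other hand, \eqref{eq:ridge} gives
\[
(\widehat W_j-W)\Gamma_j^{1/2}=\sum_{i\le j}E_i\Gamma_j^{-1/2}-S^{-2}W\Gamma_j^{-1/2}.
\]
The last term has norm at most one. Since $\Gamma_j\succeq S^{-2}I+B_i$, each other term has norm at most $k/2$ by \eqref{eq:good2}. The total is at most $1+(k-1)k/2\le k^2/2$.

Now let $x$ be covered by $V_j$ at stage $h$, and let $\phi=\phi_h(x,u)$ for any $u$. By \eqref{eq:cover} and \eqref{eq:dom}, $\phi^\T\Gamma_j^{-1}\phi\le2L/N=2k^{-18}$. Therefore
\[
\|(\widehat W_j-W)\phi\|\le\frac{k^2}{2}\sqrt2\,k^{-9}\le\xi .
\]
Some node lies within $\xi$ of $W\phi$, and hence within $2\xi$ of $\widehat W_j\phi$. The node nearest to $\widehat W_j\phi$ is thus within $3\xi$ of $W\phi$. The model built from $j$ probes is accurate, which completes the induction.\hfill$\blacksquare$

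\end{document}
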